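\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\REAL}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}

\title{Nested Categorical Feature Compression via Extra Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For binary labels, greedy submodular optimization compresses a categorical feature to every vocabulary size at once, and the resulting vocabularies are nested. We ask how much larger nested vocabularies must be in order to keep as much mutual information as vocabularies optimized separately for each size. For a label with $q$ values, the answer is essentially $\Theta(q)$ bits per compressed identifier. We show that every empirical distribution of $N$ examples has one nested family that matches the optimal $m$-value compression exactly, for every $m$, using $O(q)+\log_2\log^*N$ extra bits. Conversely, $\Omega(q)$ extra bits are needed to guarantee any constant fraction of the optimum. We also determine the trade-off in between: over all distributions, the best fraction achievable with $k$ extra bits is $\Theta\big(1/\log(2+\frac{q}{k+1})\big)$. It follows that the submodular formulation of the binary problem, in which adding an element refines the vocabulary, has no multiclass analogue, even up to constant factors.
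\end{abstract}

\section{Introduction}

A categorical feature with millions of values is usually compressed before it reaches an embedding layer. The right compressed size depends on the model, the device, and the other features that share the memory budget. It is therefore convenient for compressions of different sizes to be \emph{nested}. One then stores a single large lookup table, derives every smaller vocabulary from it, and can enlarge a model by letting each new value inherit the embedding of its parent.

\citet{bateni} study the problem of choosing the compression that has the largest mutual information with a binary label. They prove that the objective is a submodular function of a set of cuts in the sorted vocabulary. This has a side effect. The greedy algorithm only ever adds cuts, so a single run gives nested vocabularies that are within $1-1/e$ of the optimum at all sizes. Their experiments use this structure when they read six vocabulary sizes off one ranked list. Any multiclass extension of their method, which they propose as future work, would inherit it.

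In this work, we ask what nesting costs in vocabulary size. We let the nested family use $2^km$ values, that is, $k$ extra bits, when it competes with the best compression to $m$ values. The obvious construction takes common refinements of optimal solutions. This multiplies their sizes, so its overhead grows with $m$. We show that the true overhead is governed by the number $q$ of labels.

First, $O(q)+\log_2\log^*N$ extra bits remove the loss entirely when the distribution is given by counts from $N$ examples (Theorem~\ref{thm:lossless}). Here $\log^*$ is the iterated logarithm, so the second term is below $3$ for $N\le 2^{65536}$. The construction applies to arbitrary given compressions, and it does not increase the expected log-loss of any individual feature value.

Second, for arbitrary distributions and all $q$ and $k$, the best possible guarantee is $\Theta\big(1/\log(2+\frac q{k+1})\big)$ (Theorem~\ref{thm:tradeoff}). Thus $q^{0.99}$ extra bits are no better than none, up to a constant factor, and $\Omega(q)$ bits are needed for a constant guarantee. The lower bound also rules out a direct multiclass extension of the submodular formulation (Corollary~\ref{cor:submodular}).

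These results concern what nested vocabularies can achieve. Our constructions take unnested compressions as input, and we do not address how to compute those. We have not optimized constants, and we report no experiments.

{\bf\noindent Organization.} The rest of this section discusses earlier work and fixes notation. Section~\ref{sec:analysis} gives the two constructions and then the lower bound. The three technical lemmas are proved in the supplement.

\subsection{Related Work}

{\bf Compression to a Single Size:}
For binary labels, \citet{kurkoski} find the optimum by dynamic programming, and \citet{bateni} approximate it in quasi-linear time. For more labels, \citet{dhillon} give a local search method. The agglomerative method of \citet{slonim} produces nested vocabularies, without a guarantee relative to the optimum. \citet{bhatt} bound the fraction of the total information that $m$ values can retain. In Section~\ref{sec:few} we borrow two of their ideas: thresholding the divergence of the posterior from the prior, and quantizing only a few coordinates of the posterior.

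{\bf Incremental and Hierarchical Solutions:}
\citet{bienkowski} show that monotone submodular functions have nested solutions within a factor of about $1.373$ of the optimum at every size. This improves the $1-1/e$ above to $0.72$, but applies only where the objective is submodular. For metric clustering, hierarchies with cost within a constant factor of the optimum are known \citep{dasgupta,lin}, and in some cases so is the best constant \citep{arutyunova}. We use the doubling technique of this literature. Its guarantees rest on the triangle inequality, which the KL divergence lacks.

{\bf Successive Refinement:}
The corresponding question for long blocks of samples is successive refinement \citep{equitz}. Under squared error it costs at most half a bit per sample \citep{lastras}. For the information bottleneck, \citet{mahvari} and \citet{charvin} characterize refinement for particular sources and study others numerically. We consider deterministic maps of a single sample with a hard limit on the number of values, and we know of no earlier bound on the overhead in terms of $q$ in this setting.

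{\bf Approximate Voronoi Diagrams:}
The quadtree in Section~\ref{sec:lossless} follows the approximate Voronoi diagrams of \citet{harpeled} and \citet{arya}, which lose a factor $1+\epsilon$ in Euclidean distance. We add direction labels, which remove the loss while keeping the cells nested, and a tower of scales, which handles the singularity of the KL divergence.

\subsection{Notation}

The feature $X$ takes finitely many values, with $p_x=\Pr[X=x]>0$. The label $C$ takes $q\ge2$ values, each with positive probability. A compression is a partition $\cP$ of the values of $X$ into \emph{cells}. We write $I(\cP)=I(Z;C)$, where $Z$ is the cell containing $X$, and $\OPT_m=\max_{|\cP|\le m}I(\cP)$.

For an integer $k\geq0$, a \emph{hierarchy with $k$ extra bits} is a sequence $\cP_1,\cP_2,\dots$ in which each partition refines the previous one and $|\cP_m|\le2^km$. It is \emph{$\alpha$-approximate} if $I(\cP_m)\ge\alpha\,\OPT_m$ for all $m$, and \emph{lossless} if this holds with $\alpha=1$. Let $\alpha(q,k)$ be the supremum of those $\alpha\le1$ for which every distribution with at most $q$ labels has such a hierarchy.

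We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. Vectors are compared coordinatewise. All implied constants are absolute.

\section{Algorithm and Analysis}\label{sec:analysis}

We begin by rewriting the objective geometrically. We then construct lossless hierarchies, and next hierarchies for an arbitrary number of extra bits. Finally, we give instances that match both constructions.

\subsection{Objective Transformation}

Represent the value $x$ by the unit vector $y_x=(\sqrt{\Pr[C=i|X=x]})_i$, and the prior by $w=(\sqrt{\Pr[C=i]})_i$. For nonnegative $y,z\in\REAL^q$ define
\[
D(y,z)=\sum_i d(y_i,z_i),\qquad d(a,b)=2a^2\ln\frac ab-a^2+b^2,
\]
with $d(0,b)=b^2$ and $d(a,0)=\infty$ for $a>0$. On unit vectors, $D$ is the KL divergence of the underlying distributions. We call $z$ a \emph{center}; it need not be a unit vector. Set
\[
g_x=D(y_x,w),\qquad \phi_x(z)=g_x-D(y_x,z).
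\]
For a cell $A$, differentiation shows that $\sum_{x\in A}p_x\phi_x(z)$ is maximized at the \emph{centroid} $z=(\sqrt{\Pr[C=i|X\in A]})_i$. The maximum is $\Pr[X\in A]\,D(z,w)\geq 0$. Hence
\begin{equation}\label{eq:var}
I(\cP)=\sum_{A\in\cP}\ \max_{z\geq 0}\ \sum_{x\in A}p_x\phi_x(z).
\end{equation}
So any choice of one center per cell gives a lower bound on $I(\cP)$. Keeping the $m'-1$ best cells and merging the others shows, as in \citet[Corollary~1]{bhatt}, that
\begin{equation}\label{eq:merge}
\OPT_{m'}\ge\frac{m'-1}{m}\,\OPT_m\qquad\text{for }m'\le m.
\end{equation}
The following inequalities take the place of the triangle inequality.

\begin{lemma}\label{lem:D}
Let $y,z,z'$ be nonnegative vectors.
\begin{enumerate}
\item[(a)] $D(y,z)\ge|y-z|^2$. If $z\ge y$, then $D(y,z)\le2|y-z|^2$.
\item[(b)] If $z'\ge z$, then $D(y,z')\le D(y,z)+4\,|z'-z|\,|z'-y|$.
\item[(c)] Moving $z_i$ toward $y_i$ by $\theta\le|y_i-z_i|$ lowers a finite $D(y,z)$ by at least $\theta\,|y_i-z_i|$.
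\item[(d)] If $z\ge\rho\mathbf1$ with $\rho>0$, then $D(y,z)\le2|y-z|^2\big(1+\ln(1+|y-z|/\rho)\big)$.
\item[(e)] If $a'>0$ and $b$ lies between $a\geq0$ and $a'$, then $d(a,a')-d(a,b)\ge d(b,a')$.
\end{enumerate}
\end{lemma}

\subsection{Lossless Hierarchies}\label{sec:lossless}

Centers are easy to nest, since we can list the centroids of good compressions of sizes $1,2,4,\dots$ in order. The difficulty is that sending each value to its best listed center does not give nested cells. We build nested cells that serve every value at least as well.

Let $u_1,u_2,\dots$ be a finite list of nonnegative unit vectors, called \emph{sites}, which starts with two distinct standard basis vectors. Let $U_t=\{u_1,\dots,u_t\}$ for $t\ge2$. Fix $\delta\in(0,1]$ such that every distance $|y_x-u_i|$ is either zero or at least $\delta$. Let $\Lambda=2^\lambda$ be the least power of two with $\Lambda\ge256q^2$.

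{\bf Cubes:}
A \emph{cube} is the root $[0,2)^q$ or a half-open cube obtained from it by repeatedly halving all sides. Let $\Delta(Q)$ be the diameter of $Q$. A ball of radius $R$ has volume $(O(R/\sqrt q))^q$, and a cube of diameter $\Delta$ has volume $(\Delta/\sqrt q)^q$. So only $2^{O(q)}$ cubes of diameter $\Delta$ come within distance $O(\Delta)$ of a given point.

A site $u$ is \emph{near} $Q$ if $\dist(u,Q)<2\Delta(Q)$. It is then near every cube containing $Q$. The \emph{apex} $a(Q)$ is the first site in the whole list that is near $Q$, if there is one.

{\bf Directions:}
For a site $u$ and a point $y\ne u$ in the root, let $W$ be the largest cube containing $y$ that $u$ is not near. By a rule that depends only on $u$ and $W$, choose a coordinate $i$ and a sign $\varsigma$ such that $\varsigma(y'_i-u_i)\ge\dist(u,W)/\sqrt q$ for all $y'\in W$. Set $\sigma_u(y)=(i,\varsigma)$, and set $\sigma_u(u)=0$. Since $|y-u|\le\dist(u,W)+\Delta(W)\le2\,\dist(u,W)$, we have
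\begin{equation}\label{eq:dir}
\varsigma(y_i-u_i)\ge\frac{|y-u|}{2\sqrt q}.
\end{equation}
Note that $\sigma_u$ is constant on every cube that $u$ is not near.

{\bf Marks:}
A cube $Q$ is \emph{crowded} at time $t$ if there are $u,v\in U_t$ with
\[
\dist(u,Q)\le7\Delta(Q)\qquad\text{and}\qquad\Delta(Q)/\Lambda\le|u-v|\le200\Delta(Q).
\]

\begin{lemma}\label{lem:crowded}
At most $2^{O(q)}t$ cubes are crowded at time $t$.
\end{lemma}

Let $E$ consist of $0,1,\dots,\lambda$ and those terms of the tower $2^\lambda,2^{2^\lambda},\dots$ that are at most $\log_2(6/\delta)$. At time $t$ we \emph{mark} the root and all crowded cubes. For each crowded $Q$ that has an apex, and each $e\in E$, we also mark all cubes $Q'$ with
\[
\Delta(Q')=2^{-e}\Delta(Q)\qquad\text{and}\qquad\dist(a(Q),Q')\le7\Delta(Q').
\]
Since $|E|=O(\log q+\log^*(2/\delta))$, at most $2^{O(q)}t\log^*(2/\delta)$ cubes are marked. A marked cube remains marked at later times.

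{\bf Cells:}
Let $Q_t(y)$ be the smallest cube containing $y$ that is marked at time $t$. The \emph{signature} of $y$ consists of $Q_t(y)$ and the directions $\sigma_{a(Q')}(y)$ for all cubes $Q'\supseteq Q_t(y)$ that have an apex. The partition $\cR_t$ groups the values $x$ by the signature of $y_x$.

\begin{proposition}\label{prop:pointwise}
Each $\cR_{t+1}$ refines $\cR_t$, and $|\cR_t|\le2^{O(q)}t\log^*(2/\delta)$. Every cell $A$ of $\cR_t$ has a center $z$ such that
\[
D(y_x,z)\le D(y_x,v)\qquad\text{for all $x\in A$ and all $v\in U_t$.}
\]
\end{proposition}

\begin{proof}
The cube $Q_t(y)$ is the smallest cube marked at time $t$ that contains $Q_{t+1}(y)$. So the signature at time $t+1$ determines the signature at time $t$, and the partitions are nested.

To count cells, fix $Q=Q_t(y)$ and let $Q'\supseteq Q$ have an apex. If $a(Q')$ is not near $Q$, its direction is constant on $Q$. If it is near $Q$, then it equals $a(Q)$, because every site near $Q$ is near $Q'$. Hence each marked cube accounts for at most $2q+1$ signatures.

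Now fix a cell $A$ with cube $Q$, and identify $A$ with its set of points $y_x$. If no site of $U_t$ is near $Q$, let $z$ be the upper corner of $Q$. Lemma~\ref{lem:D}(a) gives $D(y,z)\le2\Delta(Q)^2\le|y-v|^2\le D(y,v)$, as required. From now on, assume that some site of $U_t$ is near $Q$.

\emph{Step 1: the cell surrounds an isolated cluster of sites.}
Choose $y^0\in A$ and $u^0\in U_t$ to minimize $R=|y^0-u^0|$. We pick an unmarked cube $Q_0\ni y^0$ of diameter $\Delta_0<1$ with $R\le6\Delta_0$, as follows. If $R>0$, take $\Delta_0\in(R/6,R/3]$. Then no site of $U_t$ is near $Q_0$, so $Q\not\subseteq Q_0$, and $Q_0$ is unmarked. If $R=0$, take $Q_0$ small enough that it is unmarked and that no other site is within $\Delta_0$ of $u^0$.

Since $Q_0$ is not crowded, the distance from $u^0$ to each site of $U_t$ is either below $\Delta_0/\Lambda$ or above $200\Delta_0$. Let $K$ be the set of sites of the first kind. All of them are within $7\Delta_0$ of $y^0$. We have $K\ne U_t$ because $|u_1-u_2|=\sqrt2$.

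Let $b=\dist(u^0,U_t\setminus K)$, and let $Q_1\ni y^0$ be the cube of diameter $\Delta_1\in[b/50,b/25)$. Then $4\Delta_0<\Delta_1<1$. The cube $Q_1$ is crowded, so $Q\subseteq Q_1$. Every site of $K$ is near $Q_1$, whereas
\begin{equation}\label{eq:far}
\dist(v,Q_1)\ge b-R-\Delta_1\ge22\Delta_1\qquad\text{for }v\in U_t\setminus K.
\end{equation}
Thus $u=a(Q_1)$ lies in $K$, and $\sigma_u$ is constant on $A$. If $R=0$, then $u=y^0$ and $\sigma_u=0$ on $A$. In that case $A=\{u\}$, and $z=u$ works. Assume now that $R>0$, so that $R\geq\delta$.

\emph{Step 2: the cell spans one step of the tower.}
Let $e_0=\log_2(\Delta_1/\Delta_0)$, a positive integer that is at most $\log_2(6/\delta)$. Since $Q_0$ is unmarked and $\dist(u,Q_0)\le7\Delta_0$, we have $e_0\notin E$. The largest $e\in E$ below $e_0$ therefore satisfies $\lambda\le e<e_0<2^e$. The cube of diameter $\tau=2^{-e}\Delta_1\ge2\Delta_0$ containing $y^0$ is marked, so it contains $A$. Hence
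\begin{equation}\label{eq:range}
R\le|y-u|\le\tau+7\Delta_0\le4.5\,\tau\qquad\text{for all }y\in A.
\end{equation}

\emph{Step 3: one center beats the whole cluster.}
Let $\rho=R/\Lambda$ and $z'=u+\rho\mathbf1$. Every $v\in K$ has $|v-u|\le2\Delta_0/\Lambda\le\rho$. So $z'\ge v$ and $|z'-v|\le2\sqrt q\,\rho$. For $y\in A$ we also have $|z'-y|\le2|y-u|$. By Lemma~\ref{lem:D}(b),
\[
D(y,z')\le D(y,v)+16\sqrt q\,\rho\,|y-u|.
\]
Let $(i,\varsigma)$ be the value of $\sigma_u$ on $A$, and let $\theta=R/(4\sqrt q)$. Obtain $z$ from $z'$ by adding $\varsigma\theta$ to coordinate $i$. By \eqref{eq:dir},
\[
\varsigma(y_i-z'_i)\ge\frac{|y-u|}{2\sqrt q}-\rho\ge\frac{|y-u|}{4\sqrt q}\ge\theta .
\]
So $z\ge0$, and Lemma~\ref{lem:D}(c) gives $D(y,z)\le D(y,z')-R|y-u|/(16q)$. As $\Lambda\ge256q^{3/2}$, we conclude that $D(y,z)\le D(y,v)$ for all $v\in K$.

\emph{Step 4: it also beats the remaining sites.}
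By \eqref{eq:range}, $|y-z'|\le9\tau$. Since $\tau\Lambda\le\Delta_1$ and $R\ge3\Delta_0$, we have $9\tau/\rho\le3\cdot2^{e_0}$. Lemma~\ref{lem:D}(d) and $10\le e<e_0<2^e$ give
\[
D(y,z)\le D(y,z')\le162\tau^2\big(1+\ln(1+3\cdot2^{e_0})\big)\le162\tau^2e_0\le162\cdot2^{-e}\Delta_1^2\le\Delta_1^2 .
\]
By \eqref{eq:far} and Lemma~\ref{lem:D}(a), this is less than $D(y,v)$ for every $v\in U_t\setminus K$.
\end{proof}

\begin{theorem}[Lossless nesting]\label{thm:lossless}
Suppose that all probabilities $\Pr[X=x,C=i]$ are multiples of $1/N$. Then there is a lossless hierarchy with $O(q)+\log_2\log^*N$ extra bits.
\end{theorem}

\begin{proof}
After the two basis vectors, list the centroids of optimal compressions of sizes $1,2,4,\dots$, until the size reaches the number of values of $X$. The squared coordinates of the sites and of the points $y_x$ are fractions with denominators at most $N$, so we may take $\delta=1/(2N^2)$.

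Let $\cP_m=\cR_t$, where $t$ is the smaller of $4m$ and the length of the list. Then $|\cP_m|\le2^{O(q)}m\log^*N$. The set $U_t$ contains the centroids of a compression with information at least $\OPT_m$. By Proposition~\ref{prop:pointwise} and \eqref{eq:var},
\[
I(\cP_m)\ge\sum_xp_x\max_{v\in U_t}\phi_x(v)\ge\OPT_m.\qedhere
\]
\end{proof}

The construction does not use optimality. Given compressions of sizes $1,2,4,\dots$ from any algorithm, it produces a hierarchy that matches each of them, value by value.

\subsection{Hierarchies with Few Extra Bits}\label{sec:few}

With fewer bits we cannot afford the cubes. Instead we divide the values at random among several incompatible compressions. The key point is that each value only has to choose among $O(\log(2+\frac q{k+1}))$ of them, however many sizes there are.

Let $\ell_x=\sqrt{g_x}$, so that $\ell_x\ge|y_x-w|$. For an integer $s$, \emph{shell} $s$ is the set of values with $2^s\le\ell_x<2^{s+1}$. Let $J_s$ be the sum of $p_xg_x$ over this shell, and let $T(m)$ be the sum of the $m$ largest $J_s$. An \emph{offer} to a shell assigns to each of its values a center $z_x$ with $\phi_x(z_x)\ge0$. The \emph{worth} of the offer is $\sum_xp_x\phi_x(z_x)$, which is at most $J_s$.

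\begin{lemma}\label{lem:cheap}
For every integer $1\le r\le q$, each shell $s$ has an offer of worth at least $r^2J_s/(32q^2)$ that uses at most $8^r$ distinct centers other than $w$.
\end{lemma}

\begin{proposition}\label{prop:upper}
$\alpha(q,k)=\Omega\big(1/\log(2+\frac q{k+1})\big)$.
\end{proposition}

\begin{proof}
Let $\Gamma$ be the least power of two with $\Gamma\ge c_0q^4$, where $c_0$ is a large constant, and let $\omega=\log_2\Gamma+2$. If $k\ge\sqrt q$, set $r=\min(q,\lceil k/6\rceil)$ and $h=\omega$. Otherwise set $r=h=1$. Define
\[
B=\frac{32q^2\omega}{r^2h},\qquad M=\lfloor\log_2B\rfloor+2 .
\]
Since $M=O(\log q+\log\log c_0)$, we can fix $c_0$ so that $\Gamma\ge2^{13}q^{5/2}M$. In both cases,
\begin{equation}\label{eq:param}
h\,8^r=O(2^k)\qquad\text{and}\qquad M=O\Big(\log\big(2+\tfrac q{k+1}\big)\Big).
\end{equation}
We proceed in stages $j=1,2,\dots$, and write $m=2^j$.

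\emph{Step 1: close and distant values.}
Fix an optimal compression of size $m$, with centroids $z_A$. For $x\in A$ let $b_x=p_x\max(0,\phi_x(z_A))$, so that $\sum_xb_x\ge\OPT_m$. If $z_A\ne w$, let $\rho_A$ be the power of two in $[\,|z_A-w|,2|z_A-w|)$, and call $\Gamma\rho_A$ a \emph{threshold} of stage $j$.

If $b_x>0$, then $z_A\ne w$ and $|y_x-z_A|^2\le D(y_x,z_A)<\ell_x^2$. Hence $|z_A-w|<2\ell_x$ and $\ell_x>\rho_A/4$. We call such a value \emph{close} if $\ell_x<\Gamma\rho_A$, and \emph{distant} otherwise. Let $V_c$ and $V_d$ be the sums of $b_x$ over the close and the distant values. The close values occupy at most $\omega m$ shells.

\emph{Step 2: offers serve the close values.}
In stage $j$, each of the $hm$ shells with the largest $J_s$ receives the offer of Lemma~\ref{lem:cheap}. Each such offer is worth at least $J_s/B$. Together they are worth at least $S=r^2T(hm)/(32q^2)$, and
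\[
S\ge T(\omega m)/B,\qquad S\ge T(m)/(32q^2).
\]
Each shell with a close value then receives another offer, which assigns $z_A$ to each close $x\in A$ and $w$ to its remaining values.

A nonempty shell $s$ \emph{accepts} an offer if its worth is at least $J_s/B$ and at least twice that of the last offer it accepted, if any. Over all stages, a shell therefore accepts at most $M-1$ offers. We call its most recently accepted offer \emph{current}.

Let $W$ be the total worth of the current offers after stage $j$. If shell $s$ has received an offer of worth at least $J_s/B$, then its current offer is worth at least half as much. So $2W\ge S$, and $2W\ge V_c-T(\omega m)/B\ge V_c-S$. Adding these gives $4W\ge V_c$.

\emph{Step 3: thresholds serve the distant values.}
Let $\Gamma\rho_x$ be the largest threshold of stage $j$ that is at most $\ell_x$, with $\rho_x=0$ if there is none. Let $z'_x=w+\rho_x\mathbf1$. For any center $z$ with $|z-w|\le\rho_x$ we have $z'_x\ge z$, $|z'_x-z|\le2\sqrt q\rho_x$ and $|z'_x-y_x|\le2\ell_x$. Lemma~\ref{lem:D}(b) then gives
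\begin{equation}\label{eq:radial}
\phi_x(z'_x)\ge\phi_x(z)-16\sqrt q\,\rho_x\ell_x .
\end{equation}
This applies to $z=w$ for every $x$, and to $z=z_A$ for distant $x\in A$.

In the $i$-th shell above a threshold, counting from zero and stopping at the next threshold, we have $\rho_x\le2^{-i}\ell_x/\Gamma$. These shells together contribute at most $2/\Gamma$ times their largest $J_s$ to $\sum_xp_x\rho_x\ell_x$. There are at most $m$ thresholds, so the total error in \eqref{eq:radial} is
\begin{equation}\label{eq:err}
16\sqrt q\sum_xp_x\rho_x\ell_x\le\frac{32\sqrt q\,T(m)}{\Gamma}\le\frac{2^{11}q^{5/2}W}{\Gamma}\le\frac W{4M}.
\end{equation}

\emph{Step 4: the partitions.}
Give each value an independent uniform color in $\{0,\dots,M-1\}$, the same in all stages. Define $\cG_j$ by applying to each value the first of these rules that fits.
\begin{enumerate}
\item The $2^j$ values with the largest $p_xg_x$, in a fixed order, are singletons.
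\item Values of color $0$ are grouped by the position of $\ell_x$ among the thresholds of stages $1,\dots,j$.
\item Values of color $i\ge1$ whose shell has accepted an $i$-th offer by stage $j$ are grouped by the stage of that acceptance and the center that the offer assigns to them.
\item All other values form one cell.
\end{enumerate}
Values that leave the last cell form new cells, so $\cG_{j+1}$ refines $\cG_j$. Stage $i$ introduces at most $2^i$ thresholds and $h2^i8^r+2^i+1$ centers. By \eqref{eq:param}, $|\cG_j|\le c_12^{k+j}$ for a constant $c_1\geq1$.

\emph{Step 5: one coloring works for all stages.}
Fix $j$. Let $Y_x=b_x$ if $x$ is distant and has color $0$. Let $Y_x=p_x\phi_x(z_x)$ if the color of $x$ is the index of its shell's current offer, and $z_x$ is its center in that offer. Let $Y_x=0$ otherwise. The $Y_x$ are independent, $0\le Y_x\le p_xg_x$, and
\[
\mu:=\sum_x\mathbb E\,Y_x=\frac{V_d+W}{M}\ge\frac{\OPT_m}{4M}.
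\]
In \eqref{eq:var}, use the centers $y_x$, $z'_x$, the offered center, and $w$ under rules 1 to 4, respectively. By \eqref{eq:radial} and \eqref{eq:err}, $I(\cG_j)\ge\sum_xY_x-\mu/4$.

If the sum of $p_xg_x$ over the values under rule 1 is at least $\mu/8$, then $I(\cG_j)\ge\mu/8$ for every coloring. Otherwise each remaining $Y_x$ is at most $\mu/(8m)$, and their expectations sum to at least $7\mu/8$. By the Chernoff bound, their sum is at least $7\mu/16$ except with probability $e^{-7m/8}$, and then again $I(\cG_j)\ge\mu/8$. Since $\sum_{j\ge1}e^{-7\cdot2^j/8}<1$, some coloring gives
\[
I(\cG_j)\ge\frac{\OPT_{2^j}}{32M}\qquad\text{for all }j.
\]

Finally, let $m$ be an arbitrary size. For $m\ge2c_1$, let $\cP_m=\cG_j$ for the largest $j$ with $c_12^j\le m$. By \eqref{eq:merge}, $\OPT_m\le4c_1\OPT_{2^j}$. For $2\le m<2c_1$, let $\cP_m$ keep the $2^k$ best cells of $\cG_1$ and merge the rest. This retains at least $I(\cG_1)/(2c_1)$, and $\OPT_m\le2c_1\OPT_2$. With $\cP_1$ trivial, we obtain an $\Omega(1/M)$-approximate hierarchy with $k$ extra bits.
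\end{proof}

\subsection{Hard Instances}

Our hard feature consists of several independent attributes, and the longer attributes are more informative. A compression gains from an attribute only to the extent that it can guess the attribute exactly. Even the largest vocabulary we test is too small to guess two attributes at once.

\begin{proposition}\label{prop:lower}
Let $L\ge2$ be an integer and let $q\ge(k+1)256^L$. Then $\alpha(q,k)\le10/L$.
\end{proposition}

\begin{proof}
Set $\eta=4^{-L}$, $\kappa=k+2L$, $r=6L\kappa/\eta^2$, and $n_j=2^{(L+j)\kappa}$ for $j=1,\dots,L$. There are vectors $v_1,\dots,v_{n_L}\in\{\pm1\}^r$ with $|\langle v_a,v_b\rangle|\le\eta r$ for all $a\ne b$. Indeed, by Hoeffding's inequality, random vectors fail with probability at most $n_L^2e^{-\eta^2r/2}=2^{4L\kappa}e^{-3L\kappa}<1$.

Let $X=(X_1,\dots,X_L)$, where the $X_j$ are independent and $X_j$ is uniform on $\{1,\dots,n_j\}$. Independently of $X$, draw $j$ with probability $\beta_j=2^j/(2^{L+1}-2)$, and draw $i$ uniformly from $\{1,\dots,r\}$. The label is $C=(j,i,v_{X_j}(i))$. The number of labels is at most $2Lr\le24L^3(k+1)16^L\le q$.

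We measure information in bits. For any function $Z$ of $X$,
\[
I(Z;C)=\sum_j\frac{\beta_j}r\sum_iI\big(Z;v_{X_j}(i)\big).
\]
A random sign with mean $\mu$ has entropy between $1-\mu^2$ and $1$. Moreover,
\[
\frac1r\big|\mathbb E[v_{X_j}|Z]\big|^2\le\sum_a\Pr[X_j=a|Z]^2+\eta\le\max_a\Pr[X_j=a|Z]+\eta .
\]
Let $G_j(Z)$ be the success probability of the best guess of $X_j$ from $Z$. It follows that
\begin{equation}\label{eq:guess}
I(Z;C)\le\sum_j\beta_jG_j(Z)+\eta .
\end{equation}
The same estimates with a constant $Z$ show that the signs $v_{X_j}(i)$ have average entropy at least $1-1/n_j-\eta\ge1/2$. Hence $\OPT_{n_j}\ge I(X_j;C)\ge\beta_j/2$.

Take an $\alpha$-approximate hierarchy with $k$ extra bits, and let $Z_j$ be the cell of $X$ in $\cP_{n_j}$. A variable with $n$ values can guess a uniform variable with $n'$ values with probability at most $n/n'$. So $G_i(Z_j)\le2^kn_j/n_i\le\eta$ for $i>j$. For $i\le j$ we use that $Z_j$ is a function of $Z_L$, which gives $G_i(Z_j)\le\xi_i:=G_i(Z_L)$.

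The best guesses of two attributes $X_i$ and $X_{i'}$ from $Z_L$ are both correct with probability at most $2^kn_L/(n_in_{i'})\le\eta$. By the Bonferroni inequality, $\sum_i\xi_i\le1+\binom L2\eta\le2$.

Now \eqref{eq:guess} gives $\alpha\beta_j/2\le\sum_{i\le j}\beta_i\xi_i+2\eta$ for every $j$. Dividing by $\beta_j$ and summing over $j$,
\[
\frac{\alpha L}2\le\sum_i\xi_i\sum_{j\ge i}2^{i-j}+2\eta\cdot2^{L+1}\le4+1.\qedhere
\]
\end{proof}

\begin{theorem}[Trade-off]\label{thm:tradeoff}
For all $q\ge2$ and $k\ge0$,
\[
\alpha(q,k)=\Theta\left(\frac1{\log\big(2+\frac q{k+1}\big)}\right).
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper} gives one direction. For the other, let $L=\lfloor\log_{256}\frac q{k+1}\rfloor$. If $L\ge2$, apply Proposition~\ref{prop:lower}. Otherwise $q/(k+1)$ is bounded, and $\alpha(q,k)\le1$ suffices.
\end{proof}

The probabilities in the hard instance are multiples of $1/N$ for $N=(2^{L+1}-2)\,r\prod_jn_j\le2^q$. Taking $L=11$ thus shows that the $O(q)$ term in Theorem~\ref{thm:lossless} is necessary. For empirical distributions with $\log^*N\le2^q$, lossless nesting costs $\Theta(q)$ bits in the worst case.

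We end by returning to the submodular formulation.

\begin{corollary}\label{cor:submodular}
Suppose that for every distribution with at most $q$ labels there is a finite ground set whose subsets $S$ define compressions $\cP_S$ such that
\begin{enumerate}
\item[(i)] $\cP_S$ refines $\cP_{S'}$ whenever $S\supseteq S'$, and $|\cP_S|\le2^k(|S|+1)$;
\item[(ii)] $F(S)=I(\cP_S)$ is submodular;
\item[(iii)] $\max_{|S|\le m-1}F(S)\ge\beta\,\OPT_m$ for all $m$, where $\beta\le1$.
\end{enumerate}
Then $\beta=O\big(1/\log(2+\frac q{k+1})\big)$.
\end{corollary}

\begin{proof}
The function $F$ is nonnegative, and it is monotone by (i). By \citet{nemhauser}, the first $m-1$ greedy choices attain at least $1-1/e$ of the maximum in (iii), for every $m$. They define a $(1-1/e)\beta$-approximate hierarchy with $k$ extra bits. Now apply Theorem~\ref{thm:tradeoff}.
\end{proof}

For $q=2$, the cuts of \citet{bateni} satisfy these conditions with $k=0$ and $\beta=1$. The corollary does not apply to formulations in which adding an element may merge values from different cells, such as choosing a set of centers.

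\section{Conclusion}

We have shown that the cost of nesting compressed vocabularies is a number of bits linear in the number of labels. Below that amount, the achievable fraction of the optimal information decays logarithmically. Above it, the loss can be removed entirely at the price of a further $\log_2\log^*N$ bits. We do not know whether this last term is necessary. It would also be interesting to find the best constant per label.

\appendix
\section{Supplement}
\subsection{Proof of technical lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:D}]
We have $d(a,a)=0$ and
\[
\frac{\partial d}{\partial b}(a,b)=2(b-a)\Big(1+\frac ab\Big).
\]
This derivative has the sign of $b-a$ and absolute value at least $2|b-a|$. It is at most $4(b-a)$ when $b\ge a$. Integrating from $a$ gives (a).

For (b), the derivative of $d(y_i,\cdot)$ on $[z_i,z'_i]$ is at most $4|z'_i-y_i|$. Integrate, sum over $i$, and apply the Cauchy--Schwarz inequality.

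For (c), let $t=|y_i-z_i|$. The decrease is at least $t^2-(t-\theta)^2\ge\theta t$.

Part (d) is a standard comparison of the KL and Hellinger distances. Given (a) and $y_i/z_i\le1+|y-z|/\rho$, it suffices to show $d(a,b)\le2(a-b)^2(1+\ln\frac ab)$ for $a\ge b>0$. With $s=a/b$, this reads
\[
f(s):=(s-1)(3s-1)-2(2s-1)\ln s\ge0 .
\]
It holds because $f(1)=f'(1)=0$ and $f''(s)=6-4/s-2/s^2\ge0$ for $s\ge1$.

For (e), if $b>0$ then $d(a,a')-d(a,b)-d(b,a')=2(a^2-b^2)\ln(b/a')$, and the two factors have the same sign. If $b=0$ then $a=0$, and equality holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crowded}]
Call a set \emph{$r$-separated} if its pairwise distances are at least $r$. Let $\nu(r)$ be the largest size of an $r$-separated subset of $U_t$.

Fix a diameter $\Delta$ and let $r=\Delta/(2\Lambda)$. Take a largest $202\Delta$-separated set $S\subseteq U_t$, and extend it to a maximal $r$-separated set $S'\subseteq U_t$. Every site of $U_t$ is at distance less than $r$ from $S'$, and $|S'\setminus S|\le\nu(r)-\nu(202\Delta)$.

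Suppose that $u$ and $v$ witness that a cube $Q$ of diameter $\Delta$ is crowded. Their nearest points in $S'$ are distinct, since $|u-v|\ge2r$. They are also less than $202\Delta$ apart, so one of them lies in $S'\setminus S$. That point is within $208\Delta$ of $Q$. Hence the number of crowded cubes of diameter $\Delta$ is at most
\[
2^{O(q)}\big(\nu(\Delta/(2\Lambda))-\nu(202\Delta)\big).
\]
The function $\nu$ is nonincreasing with values in $[1,t]$, and the possible diameters form a geometric sequence with ratio $1/2$. Summing over $\Delta$ therefore counts each decrease of $\nu$ only $O(\log\Lambda)=O(\log q)$ times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cheap}]
Let $\epsilon=4^s/(2q)$. For $x$ in the shell, let $n_{x,i}=\lfloor d(y_{x,i},w_i)/\epsilon\rfloor$. Since $g_x\ge4^s$, we have $\sum_in_{x,i}\ge2q-q=q$.

Split the coordinates into at most $2q/r$ blocks of size at most $r$. For each $x$, the numbers $n_{x,i}$ sum to at least $\lceil r/2\rceil$ on some block. So one fixed block has this property for a set of values carrying at least an $r/(2q)$ fraction of the probability $P$ of the shell. Assign $w$ to all values outside this set.

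For $x$ in the set, choose integers $0\le n'_i\le n_{x,i}$ on the block with sum $\lceil r/2\rceil$. For $i$ in the block, let $z_i$ be the point between $w_i$ and $y_{x,i}$ with $d(z_i,w_i)=n'_i\epsilon$. Off the block, let $z_i=w_i$. By Lemma~\ref{lem:D}(e), $\phi_x(z)\ge r\epsilon/2$. As $J_s\le4^{s+1}P$, the offer is worth at least
\[
\frac{rP}{2q}\cdot\frac{r4^s}{4q}\ge\frac{r^2J_s}{32q^2}.
\]
The function $d(\cdot,w_i)$ is strictly monotone on each side of $w_i$. So $z$ is determined by the integers $n'_i$ and the signs of $z_i-w_i$, which leaves at most $\binom{2r}r2^r\le8^r$ possibilities.
\end{proof}

\end{document}
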